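# A Direct Proof of Strong Consistency for the Sample Distribution of Noisy Continuous-Parameter Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Kovalsky, Cohen and Francos on the sample distribution of a noisy field is given a short, self-contained proof. The field is the sum of a compactly supported Riemann integrable function with Jordan measurable sub-level sets, and i.i.d. noise that has a density. It is sampled along a uniformly distributed sequence of distinct points. The theorem states that the empirical distribution of the samples converges, almost surely and in $L_p$ for finite $p$, to the distribution of the function convolved with the noise density. We deduce it from the chain rule and a fourth moment. No function is approximated, and neither a law of large numbers nor the Glivenko-Cantelli theorem is invoked. Finally, we recover the formula that the theorem provides for signal registration.

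**Index Terms**

Sample distribution, continuous-parameter random fields, uniformly distributed sequences, moment inequalities.

## I. Introduction

The distribution of a function records what fraction of its support is mapped below each level. Let $\lambda$ be the Lebesgue measure on $\mathbb{R}^m$, and let $g:\mathbb{R}^m\to\mathbb{R}$ be a bounded measurable function whose support $U$ is compact and of positive measure. The sub-level sets and the distribution of $g$ are

$$L_g(t)=\{\mathbf{x}\in U: g(\mathbf{x})\le t\},\qquad [Tg](t)=\frac{\lambda\{L_g(t)\}}{\lambda\{U\}}. \tag{1}$$

An affine change of coordinates has no effect on $Tg$. This makes $T$ useful in signal registration, where it separates a distortion of amplitudes from a distortion of geometry (see Section V).

### A. Noisy Observations

Suppose that we observe

$$h(\mathbf{x})=g(\mathbf{x})+\eta(\mathbf{x}),\qquad \mathbf{x}\in U, \tag{2}$$

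where $\eta$ is a real-valued i.i.d. random field on $(\Omega,\mathcal{F},P)$ with density $f_\eta$. The realizations of $h$ need not be measurable [2], so (1) does not apply to them. Kovalsky, Cohen and Francos [1] therefore sample $h$ along a uniformly distributed sequence of distinct points. For Riemann integrable $g$ with Jordan measurable sub-level sets, their main result [1, Theorem 1] identifies the limiting distribution of the samples as $Tg*f_\eta$.

Their proof first treats functions with finitely many values, by applying the Glivenko-Cantelli theorem to the samples in each level set. A general $g$ is then enclosed between two sequences of such functions, one of which must be corrected at the atoms of $Tg$. The result follows from an iterated limit, taken on a countable intersection of almost sure events.

> *Our aim is to prove this theorem from first principles, by one estimate that controls all levels $t$ at once.*

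### B. Related Methods

The samples of $h$ are independent but not identically distributed. Glivenko-Cantelli theorems for such samples are known; see Singh [3] and Wellner [4]. Quoting one of them would shorten the argument of [1], but would leave all of the probabilistic work in the reference.

The shortest self-contained alternative known to us is to adapt the textbook proof of the Glivenko-Cantelli theorem [5, Sections 6 and 20]. One computes the mean, proves a strong law at each rational level by Cantelli's fourth moment method, and intersects the resulting events. One then checks that the limit is continuous and squeezes the remaining levels between rational ones. Uniformity in $t$ requires a further partition argument.

We keep the mean and the fourth moment from that route. The level-by-level strong laws, the intersection, the continuity check and the squeeze are replaced by one application of the chain rule (Lemma 2). The saving is smaller than it is over [1], but the outcome is also an explicit bound, uniform in $t$, for every sample size. Inequalities like Lemma 2 are not new. Its quadratic analogue, which compares the Kolmogorov and Cramér-von Mises distances, is usually attributed to Choi and Bulgren [6]. The point used here is that the quartic version has a summable expectation, so that almost sure convergence follows at once.

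Section II gives the definitions and treats the deterministic component. Section III derives the estimate, and Section IV proves the theorem. Section V returns to registration. The complete proof consists of Lemmas 1-3 and the paragraphs following Theorem 1; none of the remarks is needed for it.

## II. The Distribution of a Sampled Deterministic Function

We use the setting of [1]. Given a sequence of points $\{u_i\}_{i=1}^\infty$ and a function $\varphi$ defined at these points, put

$$[T_n\varphi](t)=\frac1n\sum_{i=1}^n \chi_{\{\varphi(u_i)\le t\}},\qquad T^{\{u_i\}}\varphi=\lim_{n\to\infty}T_n\varphi, \tag{3}$$

where $\chi$ denotes an indicator. The second transformation is defined when the limit exists at every $t\in\mathbb{R}$.

A bounded set is *Jordan measurable* if its indicator is Riemann integrable. Let $\mathcal{R}_c(\mathbb{R}^m)$ be the class of bounded, compactly supported, Riemann integrable functions $g$ for which every $L_g(t)$ is Jordan measurable. The support of such a function equals $L_g(t)$ for large $t$, so it is Jordan measurable too. As in [1], it is assumed to have positive measure.

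*Definition 1 ([1], [7]):* Let $U$ be a compact Jordan measurable set of positive measure. A sequence $\{u_i\}_{i=1}^\infty\subseteq U$ is *uniformly distributed* ($\lambda$-u.d.) in $U$ if every Riemann integrable $\varphi$ supported in $U$ satisfies

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n\varphi(u_i)=\frac{1}{\lambda\{U\}}\int_U\varphi\,d\lambda .$$

The next fact, also noted in [1], is an instance of this definition.

*Lemma 1:* If $g\in\mathcal{R}_c(\mathbb{R}^m)$ and $\{u_i\}$ is $\lambda$-u.d. in $\operatorname{supp}\{g\}$, then $[T_ng](t)\to[Tg](t)$ for every $t$. That is, $T^{\{u_i\}}g=Tg$.

*Proof:* Take $\varphi=\chi_{L_g(t)}$ in Definition 1. ■

## III. The Distribution of Independent Samples

We begin with a deterministic inequality. Throughout, $\|\cdot\|_\infty$ is the supremum norm.

*Lemma 2:* Let $A$ be a distribution function that is a step function with finitely many jumps, and let $B$ be a distribution function with density $b$. Then $D=A-B$ satisfies

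$$\|D\|_\infty^5\le 5\int_{-\infty}^{\infty}D(t)^4\,b(t)\,dt. \tag{4}$$

*Proof:* Put $J(t)=5\int_{-\infty}^t D(\tau)^4b(\tau)\,d\tau$. Between the jumps of $A$, the function $D^5$ is absolutely continuous and $(D^5)'=-5D^4b=-J'$ a.e., so $D^5+J$ is constant there. At a jump of $A$, the function $D^5$ jumps upward while $J$ is continuous. Since $D(\pm\infty)=0$, both $J$ and $D^5+J$ are therefore non-decreasing from $0$ to $J(\infty)$. Their difference $D^5$ is thus at most $J(\infty)$ in absolute value. ■

Taking expectations in (4) gives the estimate we need.

*Lemma 3:* Let $X_1,\dots,X_n$ be independent real random variables with densities, and let $A(t)=\frac1n\sum_{i=1}^n\chi_{\{X_i\le t\}}$. Then

$$E\,\|A-EA\|_\infty^5\le\frac{15}{n^2}. \tag{5}$$

*Proof:* The distribution function $B=EA$ has a non-random density $b$, the average of the densities of the $X_i$. The difference $D=A-B$ is jointly measurable in $(t,\omega)$. It is right-continuous in $t$, so $\|D\|_\infty$ is measurable as well.

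For fixed $t$ we have $D(t)=\frac1n\sum_i\xi_i$, where the variables $\xi_i=\chi_{\{X_i\le t\}}-P(X_i\le t)$ are independent, have mean zero and satisfy $|\xi_i|\le1$. Hence $E[\xi_i\xi_j\xi_k\xi_l]=0$ unless the four indices split into two pairs of equal indices. At most $3n^2$ quadruples do so, and each contributes at most $1$. Thus $E[D(t)^4]\le3/n^2$. By Lemma 2 and Tonelli's theorem,

$$E\,\|D\|_\infty^5\le5\int_{-\infty}^\infty E[D(t)^4]\,b(t)\,dt\le\frac{15}{n^2}.\qquad\blacksquare$$

## IV. The Sample Distribution of the Additive Model

We can now prove the theorem of [1], under its original hypotheses.

*Theorem 1:* Let $h=g+\eta$, where $g\in\mathcal{R}_c(\mathbb{R}^m)$ and $\eta$ is an i.i.d. random field with density $f_\eta$. Let $\{u_i\}_{i=1}^\infty$ be a $\lambda$-u.d. sequence of distinct points in $\operatorname{supp}\{g\}$. Then, with probability one, $\lim_{n\to\infty}[T_nh](t)$ exists for all $t$ simultaneously, and

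$$T^{\{u_i\}}h=[T^{\{u_i\}}g]*f_\eta=[Tg]*f_\eta. \tag{6}$$

For every $t$, the convergence also holds in $L_p(\Omega,P)$, $1\le p<\infty$.

*Proof:* For every $t$,

$$E[T_nh](t)=\frac1n\sum_{i=1}^n\int_{-\infty}^\infty\chi_{\{g(u_i)\le t-\tau\}}\,f_\eta(\tau)\,d\tau=\big([T_ng]*f_\eta\big)(t)\;\longrightarrow\;\big([Tg]*f_\eta\big)(t), \tag{7}$$

by Lemma 1 and dominated convergence, since $0\le T_ng\le1$.

The points $u_i$ are distinct, so the variables $X_i=h(u_i)$ are independent. They have the densities $f_\eta(\cdot-g(u_i))$. By Lemma 3,

$$E\sum_{n=1}^\infty\big\|T_nh-E[T_nh]\big\|_\infty^5\le\sum_{n=1}^\infty\frac{15}{n^2}<\infty. \tag{8}$$

The series on the left is therefore finite with probability one. On that event its terms tend to zero, and (7) gives $[T_nh](t)\to([Tg]*f_\eta)(t)$ for all $t$. Since $Tg=T^{\{u_i\}}g$, this proves (6). Finally, $0\le T_nh\le1$, so convergence in $L_p$ follows by bounded convergence. ■

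*Remark 1:* The almost sure convergence in Theorem 1 is uniform in $t$. In view of (8), only the uniformity of (7) has to be checked. For $c>0$ we have $f_\eta\le c+(f_\eta-c)^+$, and hence

$$\big\|(T_ng-Tg)*f_\eta\big\|_\infty\le c\int_{-\infty}^\infty|T_ng-Tg|\,dt+\int_{-\infty}^\infty(f_\eta-c)^+\,dt.$$

The first integrand is at most $1$, vanishes for $|t|>\|g\|_\infty$, and tends to zero by Lemma 1. Let $n\to\infty$ and then $c\to\infty$.

*Remark 2:* Lemma 3 remains true without densities. Replace $X_i$ by $X_i-V_i/k$, where the $V_i$ are uniform on $[0,1]$ and independent of each other and of the $X_i$. The new variables have densities, and the corresponding differences $D_k$ tend to $D$ at every $t$ as $k\to\infty$. Thus $\|D\|_\infty\le\liminf_k\|D_k\|_\infty$, and Fatou's lemma gives (5). Consequently, Theorem 1 and its proof hold for any noise distribution $F_\eta$, with $dF_\eta(\tau)$ in place of $f_\eta(\tau)\,d\tau$. When $g$ takes finitely many values, this is [1, Proposition 1].

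*Remark 3:* Not approximating $g$ also avoids a technical difficulty. The argument in [1] uses that $\lfloor kg\rfloor/k$ belongs to $\mathcal{R}_c(\mathbb{R}^m)$, which can fail. Let $C\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. Let $g(x)=1-\operatorname{dist}(x,C)$ on $[0,1]$, and $g=0$ elsewhere. Every $L_g(t)$ is a finite union of intervals, so $g\in\mathcal{R}_c(\mathbb{R})$. However, $\lfloor kg\rfloor/k$ equals $1$ on $C$ and is at most $1-1/k$ off $C$. It is discontinuous at every point of $C$, and so is not Riemann integrable. The proof above applies to this $g$ without change.

## V. Application to Signal Registration

In the registration problem of [1], a known signal $s\in\mathcal{R}_c(\mathbb{R}^m)$ is observed as

$$o(\mathbf{x})=[Q\circ s\circ\mathcal{A}](\mathbf{x})+\eta(\mathbf{x}),\qquad\mathbf{x}\in\operatorname{supp}\{s\circ\mathcal{A}\}.$$

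Here $\mathcal{A}$ is an unknown non-singular affine map and $\eta$ is as in Theorem 1. We take the unknown amplitude distortion $Q$ to be an increasing homeomorphism of $\mathbb{R}$ with $Q(0)=0$, so that $Q^{-1}$ is defined everywhere. The formula of [1, Corollary 2] then follows.

*Corollary 1:* If $\{u_i\}$ is a $\lambda$-u.d. sequence of distinct points in $\operatorname{supp}\{s\circ\mathcal{A}\}$, then with probability one

$$T_no\longrightarrow\big([Ts]\circ Q^{-1}\big)*f_\eta\qquad\text{uniformly on }\mathbb{R}. \tag{9}$$

*Proof:* The function $g=Q\circ s\circ\mathcal{A}$ is bounded and a.e. continuous, and its support is the compact set $\mathcal{A}^{-1}(\operatorname{supp}\{s\})$. It is therefore Riemann integrable. Moreover, $L_g(t)=\mathcal{A}^{-1}\big(L_s(Q^{-1}(t))\big)$. Non-singular affine maps preserve Jordan measurability and ratios of volumes, so $g\in\mathcal{R}_c(\mathbb{R}^m)$ and $Tg=[Ts]\circ Q^{-1}$. Apply Theorem 1 and Remark 1. ■

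The limit in (9) does not involve $\mathcal{A}$. The use of this fact in estimating $Q$ is discussed in [1].
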